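\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large \bf A Simple Convergence Proof}

\vspace{5pt}

{\Large \bf for the Decomposable Penalty Method}

\vspace{5pt}

{\Large \bf in Games with Joint Constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Konnov's decomposable penalty method approximates a game with joint
constraints by penalized problems whose unknowns are the strategies of the
players and their shares of the right-hand side. We give a simpler proof of
his convergence theorem under the same weak coercivity condition.
Minimization over the shares turns the penalty into an ordinary convex
function of the strategies, after which one application of Brouwer's theorem
suffices. The proof needs no existence theorem for equilibrium problems and
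treats bounded and unbounded sets of shares together. It also shows that in
both cases the penalized problem is solvable for every positive penalty
parameter.
\end{abstract}

\section{Introduction} \label{s1}

The study of games whose players are tied by common constraints begins with
Debreu \cite{Deb52} and Rosen \cite{Ros65}; see \cite{FK07} for a survey. In
the model treated here, player $i=1,\ldots,l$ selects $x_i$ from a set
$X_i\subseteq\mathbb{R}^{n_i}$ and receives the payoff $f_i(x)$, where
$$
x=(x_1,\ldots,x_l)\in X=X_1\times\dots\times X_l\subseteq\mathbb{R}^n .
$$
Mappings $h_i:\mathbb{R}^{n_i}\to\mathbb{R}^m$ and a vector
$b\in\mathbb{R}^m$ determine the feasible set
$$
D=\Big\{x\in X \ \Big|\ \sum_{i=1}^l h_i(x_i)\le b\Big\}.
$$
Write $(x_{-i},y_i)$ for the point $x$ with $x_i$ replaced by $y_i$. An
equilibrium of the game is a point $x^*\in D$ at which no player has a
profitable feasible deviation:
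\begin{equation} \label{eq:game}
f_i(x^*_{-i},y_i)\le f_i(x^*)\quad\mbox{whenever } (x^*_{-i},y_i)\in D,
\quad i=1,\ldots,l.
\end{equation}

The joint constraint can be decoupled by dividing $b$ into shares
$u_1,\ldots,u_l$ and requiring $h_i(x_i)\le u_i$. This idea of Kornai and
Liptak \cite{KL65} was combined with penalties for optimization problems in
\cite{Raz67,Umn75}; see also \cite{Kon20b}. Konnov carried share allocation
over to variational inequalities and games in \cite{Kon14,Kon16}. In
\cite{Kon20} he proposed to charge each player a penalty for exceeding the
allotted share, so that fixed shares lead to an ordinary Nash game.

The main result of \cite{Kon20} is the convergence of this method. It is
stated there as Theorem~2 for a bounded set of shares and as Theorem~3 in
general. The proof, which is the only one known to us, works with pairs
$(x,u)$ and rests on an existence theorem for equilibrium problems on
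unbounded sets \cite[Theorem 3.1]{Kon15}. To apply that theorem, a second
coercivity condition is formulated for pairs and is verified twice. In the
unbounded case the verification requires a new coercive function, a
distinction of two cases, and a lower threshold for the penalty parameter.

In this paper we remove the shares from the fixed point problem. They do not
enter the payoffs, so they can be minimized out first and restored
afterwards. What remains is a convex penalty on the strategies that vanishes
on $D$, and the original coercivity condition applies to it as it stands.
The second coercivity condition, the cases and the threshold are then
unnecessary. Apart from elementary properties of convex functions, we use
only Brouwer's theorem: a continuous mapping of a nonempty compact convex
subset of $\mathbb{R}^n$ into itself has a fixed point.

The devices that accompany this reduction are known, and we prove what we
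need of them. Geanakoplos \cite{Gea03} used a quadratic term to make best
replies single-valued. Solving a problem on a bounded subset and then
discarding the bound by convexity is a usual technique; see
\cite{BO94,BP05,KD11}. The final passage to the limit is the standard one
for penalty methods and is the same as in \cite{Kon20}.

\section{Normalized Equilibria and Shares Allocation} \label{s2}

We keep the assumptions on the game made in \cite{Kon20}.

\medskip
\noindent {\bf (A1)} {\em The set $D$ is nonempty. For every $i$, the set
$X_i$ is closed and convex, $f_i$ is continuous on $X$ and concave in $x_i$,
and the components of $h_i$ are convex.}
\medskip

The Nikaido--Isoda bi-function \cite{NI55}
$$
\Phi(x,y)=\sum_{i=1}^l\,[f_i(x)-f_i(x_{-i},y_i)]
$$
is then continuous on $X\times X$ and convex in $y$, and $\Phi(x,x)=0$. The
{\em normalized equilibrium problem} (EP) asks for $x^*\in D$ with
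\begin{equation} \label{eq:ep}
\Phi(x^*,z)\ge 0\quad\forall z\in D.
\end{equation}
The choice $z=(x^*_{-i},y_i)$ shows that such a point satisfies
(\ref{eq:game}).

Our only coercivity condition is condition (C5) of \cite{Kon20}. Given
$\mu:X\to\mathbb{R}$, put $B_\rho=\{x\in X\mid\mu(x)\le\rho\}$.

\medskip
\noindent {\bf (C)} {\em There are a convex lower semicontinuous function
$\mu:X\to\mathbb{R}$ and a number $r$ with two properties: some set $B_\rho$
is nonempty and bounded, and every $x\in X$ with $\mu(x)>r$ admits $z\in D$
such that}
$$
\mu(z)\le\mu(x)\quad\mbox{\em and}\quad\Phi(x,z)<0.
$$

Under {\bf (C)} all the sets $B_\rho$ are compact and convex, by the
following classical fact \cite[Corollary 8.7.1]{Roc70}.

\begin{lemma} \label{lm:level}
Let $g$ be a convex lower semicontinuous function on a closed convex set
$Z\subseteq\mathbb{R}^N$. If one level set
$L_\alpha=\{z\in Z\mid g(z)\le\alpha\}$ is nonempty and bounded, then every
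$L_\beta$ is compact and convex.
\end{lemma}
{\bf Proof.} Only boundedness is in question. Take $a\in L_\alpha$ and $R$
such that $\|z-a\|<R$ on $L_\alpha$. Suppose that $z^k\in L_\beta$ and
$t_k=R/\|z^k-a\|\to0$. For large $k$ the points $y^k=a+t_k(z^k-a)$ lie in $Z$
and satisfy $g(y^k)\le(1-t_k)\alpha+t_k\beta$. A limit point of $\{y^k\}$
then belongs to $L_\alpha$ and has distance $R$ from $a$, which is
impossible. \QED

The shares $u=(u_1,\ldots,u_l)$, $u_i\in\mathbb{R}^m$, range over a set $U$,
which may be unbounded.

\medskip
\noindent {\bf (A2)} {\em The set $U$ is a closed convex subset of
$\tilde U=\{u\in\mathbb{R}^{ml}\mid\sum_i u_i=b\}$, and every $x\in D$ admits
$u\in U$ with $h_i(x_i)\le u_i$ for all $i$.}
\medskip

Closedness and convexity of $U$ are tacit in \cite{Kon20}, where they are
used when the existence theorem is applied on $X\times U$. The examples at
the end of Section~\ref{s4} show that neither can be omitted.

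\section{Reduced Penalty Function} \label{s3}

The penalty of \cite{Kon20} has the form
$$
P(x,u)=\sum_{i=1}^l\varphi(h_i(x_i)-u_i).
$$

\noindent {\bf (A3)} {\em The function
$\varphi:\mathbb{R}^m\to\mathbb{R}_+$ is convex and nondecreasing in each
variable, and $\varphi(v)=0$ exactly when $v\le\mathbf{0}$.}
\medskip

Differentiability of $\varphi$, which is also assumed in \cite{Kon20}, will
not be needed. For $\tau>0$, the {\em penalized EP} asks for
$(x,u)\in X\times U$ with
\begin{equation} \label{eq:pen}
\Phi(x,y)+\tau P(y,u')\ge\tau P(x,u)\quad\forall (y,u')\in X\times U.
\end{equation}
The function $P$ is convex and finite on
$\mathbb{R}^n\times\mathbb{R}^{ml}$, hence continuous. By {\bf (A2)} and
{\bf (A3)},
\begin{equation} \label{eq:zero}
D=\{x\in X\mid P(x,u)=0\ \mbox{for some}\ u\in U\}.
\end{equation}

We eliminate the shares by means of the {\em reduced penalty function}
\begin{equation} \label{eq:p}
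p(x)=\inf_{u\in U}P(x,u),\quad x\in\mathbb{R}^n.
\end{equation}
It is finite and nonnegative, and it vanishes on $D$. It is convex because
$P$ and $U$ are convex, and therefore it is continuous.

As an illustration, let $U=\tilde U$. By Jensen's inequality the infimum is
attained when all the vectors $h_i(x_i)-u_i$ are equal, so that
$p(x)=l\,\varphi\big((\sum_i h_i(x_i)-b)/l\big)$. This is an ordinary
penalty for the joint constraint.

For a general $U$, the next lemma will serve both to restore the shares and
to keep them bounded.

\begin{lemma} \label{lm:shares}
Let {\bf (A1)}--{\bf (A3)} and {\bf (C)} hold. Then the set
$$
K(\rho,c)=\{(x,u)\in B_\rho\times U\mid P(x,u)\le c\}
$$
is compact for all $\rho$ and $c$. In particular, the infimum in
(\ref{eq:p}) is attained for every $x\in X$.
\end{lemma}
{\bf Proof.} The set is closed and grows with $\rho$, so we may suppose that
$B_\rho$ meets $D$. Then $K(\rho,0)$ is nonempty by (\ref{eq:zero}). On
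$K(\rho,0)$ we have $u_i\ge h_i(x_i)$ with $x$ in the compact set $B_\rho$,
so the shares are bounded below. Their sum is $b$, so they are also bounded
above. Now apply Lemma~\ref{lm:level} to $P$ on $B_\rho\times U$. Finally,
the choice $\rho=\mu(x)$ shows that $P(x,\cdot)$ has compact level sets in
$U$, and so it attains its minimum. \QED

\section{Convergence of the Penalty Method} \label{s4}

\begin{theorem} \label{thm:main}
Let {\bf (A1)}--{\bf (A3)} and {\bf (C)} hold, and let
$0<\tau_k\to+\infty$. Then:

(i) EP (\ref{eq:ep}) is solvable;

(ii) EP (\ref{eq:pen}) is solvable for every $\tau>0$, and each of its
solutions satisfies
$$
\mu(x)\le r\quad\mbox{and}\quad P(x,u)\le d/\tau,
$$
with a constant $d>0$ independent of $\tau$;

(iii) if $(x^k,u^k)$ solves EP (\ref{eq:pen}) with $\tau=\tau_k$, then the
sequence $\{(x^k,u^k)\}$ is bounded, each of its limit points
$(\bar x,\bar u)$ lies in $(B_r\cap D)\times U$, and $\bar x$ solves EP
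(\ref{eq:ep}).
\end{theorem}
{\bf Proof.} Fix $\tau>0$ and take $\rho>r$ with $B_\rho\ne\emptyset$. For
$x\in B_\rho$ let
$$
T(x)=\mathop{\rm argmin}_{y\in B_\rho}
\big\{\Phi(x,y)+\tau p(y)+\|y-x\|^2\big\}.
$$
The function in braces is strictly convex in $y$ and continuous in $(x,y)$.
As $B_\rho$ is compact, $T$ is single-valued and has a closed graph, so it is
continuous. Brouwer's theorem gives a point $x=T(x)$.

Consider the convex function $q(y)=\Phi(x,y)+\tau p(y)$ on $X$. If $y\in X$
is such that $y_t=x+t(y-x)$ lies in $B_\rho$ for all small $t>0$, then
$$
q(x)\le q(y_t)+t^2\|y-x\|^2\le q(x)+t\,[q(y)-q(x)]+t^2\|y-x\|^2 .
$$
Cancelling $q(x)$, dividing by $t$ and letting $t\to0$, we get
\begin{equation} \label{eq:min}
q(y)\ge q(x)=\tau p(x).
\end{equation}
This applies to every $y\in B_\rho$. In particular, $\Phi(x,z)=q(z)\ge0$ for
all $z\in D\cap B_\rho$, and {\bf (C)} forces $\mu(x)\le r<\rho$. But then
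convexity of $\mu$ gives $y_t\in B_\rho$ for small $t$ whatever $y\in X$ is,
so (\ref{eq:min}) holds on all of $X$. Choose $u\in U$ with $P(x,u)=p(x)$ by
Lemma~\ref{lm:shares}. For every $(y,u')\in X\times U$ we obtain
$$
\Phi(x,y)+\tau P(y,u')\ge q(y)\ge\tau P(x,u),
$$
that is, $(x,u)$ solves (\ref{eq:pen}).

Now let $(x,u)$ be any solution of (\ref{eq:pen}). Testing it against pairs
with zero penalty and using (\ref{eq:zero}), we find
\begin{equation} \label{eq:key}
0\le\tau P(x,u)\le\Phi(x,z)\quad\forall z\in D.
\end{equation}
Hence $x\in B_r$ by {\bf (C)}. Fix $z^0\in D$ and let $d>0$ be an upper bound
for $\Phi(\cdot,z^0)$ on the compact set $B_r$. Then (\ref{eq:key}) gives
$P(x,u)\le d/\tau$, which proves (ii).

By (ii), the pairs $(x^k,u^k)$ lie in the set $K(r,d/\min_k\tau_k)$, which is
compact by Lemma~\ref{lm:shares}. So limit points exist and belong to
$B_r\times U$. Each of them satisfies $P(\bar x,\bar u)=0$ because
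$d/\tau_k\to0$, whence $\bar x\in D$ by (\ref{eq:zero}). For $z\in D$, the
inequality $\Phi(x^k,z)\ge0$ from (\ref{eq:key}) passes to the limit and
gives $\Phi(\bar x,z)\ge0$. This proves (iii), and (i) follows. \QED

Theorem~\ref{thm:main} contains Theorems 2 and 3 of \cite{Kon20}. Only part
(ii) of the latter calls for a comment. It asserts that, for $\tau$ above
some threshold, solutions exist and satisfy
\begin{equation} \label{eq:eta}
\max\{\mu(x),P(x,u)\}\le r.
\end{equation}
Here $r>0$ is understood: the proof in \cite{Kon20} divides by $r$, and
{\bf (C)} remains true when $r$ is increased. Our part (ii) gives
(\ref{eq:eta}) for $\tau\ge d/r$, and it gives existence with no threshold.

We close by checking that the tacit hypotheses of \cite{Kon20} made explicit
above cannot be dropped from those theorems. Let $l=3$, $m=1$,
$X_1=X_2=[0,1]$, $X_3=\{0\}$, $h_i(x_i)=x_i$, $b=0$ and
$\varphi(v)=\max\{v,0\}^2/2$. Then $D=\{\mathbf{0}\}$, condition {\bf (C)}
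holds with $\mu\equiv r$, and the last requirement of {\bf (A2)} means that
$\mathbf{0}\in U$.

\medskip
\noindent {\bf Example 1} (positivity of $r$ and closedness of $U$). Take
$f_1=x_1$ and $f_2=f_3=0$. Then (\ref{eq:pen}) says that $(x,u)$ minimizes
$-x_1+\tau P(x,u)$ on $X\times U$. This function is negative at $x=(t,0,0)$,
$u=\mathbf{0}$ for small $t>0$. So any solution has $x_1>0$ and hence
$P(x,u)>0$, and (\ref{eq:eta}) fails if $r\le0$.

Next, take the convex but nonclosed set
$$
U=\{\mathbf{0}\}\cup\{u\in\tilde U\cap[-1,1]^3\mid u_3>0\}.
$$
If a solution had $u_3>0$, we could lower $P$ by moving a small part of $u_3$
to a player with $x_i>u_i$. If it had $u=\mathbf{0}$, we could lower $P$ by
passing to the pair $((x_1,0,0),(t,-2t,t))$ with small $t>0$. Thus
(\ref{eq:pen}) has no solution for any $\tau>0$.

\medskip
\noindent {\bf Example 2} (convexity of $U$). Take $f_1=x_1(1+x_2)$,
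$f_2=x_2(1+x_1)$, $f_3=0$ and the compact set $U=U'\cup U''$, where
$$
U'=\{(t,0,-t)\mid 0\le t\le1\},\quad U''=\{(0,t,-t)\mid 0\le t\le1\}.
$$
Suppose that $(x,u)$ solves (\ref{eq:pen}) with $\tau\ge4$. By symmetry we
may assume $u\in U'$. Put $a_1=1+x_2$ and $a_2=1+x_1$. Then $(x,u)$ minimizes
$-a_1y_1-a_2y_2+\tau P(y,u')$ over $(y,u')\in X\times U$. The least value of
$P(y,\cdot)$ on $U'$ is $y_1^2/4+y_2^2/2$. Hence $x_1=2a_1/\tau$,
$x_2=a_2/\tau$, and the minimum equals $-(a_1^2+a_2^2/2)/\tau$. It cannot
exceed the minimum over $X\times U''$, which is $-(a_2^2+a_1^2/2)/\tau$, so
$a_1\ge a_2$. But then $x_1>x_2$, that is, $a_2>a_1$. Thus (\ref{eq:pen}) has
no solution for any $\tau\ge4$.

\begin{thebibliography}{99}

\bibitem{Deb52} Debreu G (1952) A social equilibrium existence theorem. Proc
Nat Acad Sci USA 38: 886--893

\bibitem{Ros65} Rosen JB (1965) Existence and uniqueness of equilibrium
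points for concave $N$-person games. Econometrica 33: 520--534

\bibitem{FK07} Facchinei F, Kanzow C (2007) Generalized Nash equilibrium
problems. 4OR 5: 173--210

\bibitem{KL65} Kornai J, Liptak T (1965) Two-level planning. Econometrica 33:
141--169

\bibitem{Raz67} Razumikhin BS (1967) Iterative method for the solution and
decomposition of linear programming problems. Autom Remote Control 29:
427--443

\bibitem{Umn75} Umnov AE (1975) The method of penalty functions in problems
of large dimension. USSR Comput Math Math Phys 15: 32--45

\bibitem{Kon20b} Konnov IV (2020) Exact penalties for decomposable
optimization problems. arXiv:2010.00630

\bibitem{Kon14} Konnov IV (2014) Right-hand side decomposition for
variational inequalities. J Optim Theory Appl 160: 221--238

\bibitem{Kon16} Konnov IV (2016) Shares allocation methods for generalized
game problems with joint constraints. Set-Valued Var Anal 24: 499--516

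\bibitem{Kon20} Konnov IV (2020) Decomposable penalty method for generalized
game problems with joint constraints. arXiv:2003.09707

\bibitem{Kon15} Konnov IV (2015) Regularized penalty method for general
equilibrium problems in Banach spaces. J Optim Theory Appl 164: 500--513

\bibitem{Gea03} Geanakoplos J (2003) Nash and Walras equilibrium via Brouwer.
Econom Theory 21: 585--603

\bibitem{BO94} Blum E, Oettli W (1994) From optimization and variational
inequalities to equilibrium problems. Math Student 63: 123--145

\bibitem{BP05} Bianchi M, Pini R (2005) Coercivity conditions for equilibrium
problems. J Optim Theory Appl 124: 79--92

\bibitem{KD11} Konnov IV, Dyabilkin DA (2011) Nonmonotone equilibrium
problems: coercivity conditions and weak regularization. J Global Optim 49:
575--587

\bibitem{NI55} Nikaido H, Isoda K (1955) Note on noncooperative convex games.
Pacific J Math 5: 807--815

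\bibitem{Roc70} Rockafellar RT (1970) Convex analysis. Princeton University
Press, Princeton

\end{thebibliography}

\end{document}
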